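# Histograms Are Complete for Privacy Aware Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the definition of local privacy affects what can be learned. A definition here is any class of channels closed under processing and public randomization, which covers differential privacy, mutual-information privacy and communication limits. We show that its statistical power is governed by one sequence: the variance with which a data owner can report one of $N$ symbols. If one definition is as good as another for histograms, then, up to factors polylogarithmic in the dimension, it is as good for two broad classes of tasks. The first is convex risk minimization in every symmetric geometry, once the sample size exceeds a polynomial threshold. The second is estimation of any finite family of expectations, at every sample size. For these tasks, every definition is equivalent to subsampled differential privacy. We also determine the minimax rate of convex learning for every definition and geometry, to within one logarithm.

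## 1 Introduction

A learner who is not trusted sees each datum only through a channel, and a definition of local privacy says which channels are acceptable. Anyone choosing among definitions would like to know what each one costs without having to analyze every learning problem separately.

Duchi, Jordan and Wainwright [1] computed this cost for convex risk minimization over particular norm balls. They found effective sample sizes of $nI^*/d$ when the mutual information is at most $I^*$, and $n\alpha^2/d$ under $\alpha$-differential privacy. Their mutual-information bounds concern specific unbiased channels of bounded support. They asked whether other channels or interaction could do better, and they found no direct translation between their two definitions. We address these questions for all definitions and geometries together.

Formally, let $\Theta$ and $C$ be origin-symmetric convex bodies in $\mathbb R^d$. Each of $n$ owners holds a convex loss $f:\Theta\to\mathbb R$, with $f(0)=0$ and a subgradient $\nabla f(\theta)\in C$ at every point. The losses are drawn independently from an unknown distribution, and the goal is to minimize the risk $R(\theta)=\mathbb E f(\theta)$.

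### 1.1 Prior work

Kasiviswanathan et al. [2] showed that local differential privacy and statistical queries have the same power up to polynomial factors. Sharper lower bounds for particular models follow from information contraction and the van Trees inequality [3, 4, 5]. Acharya et al. [6] treat convex optimization over $\ell_p$ balls with adaptively chosen private or low-communication channels.

For general geometries, Edmonds, Nikolov and Ullman [7] characterize non-interactive differentially private linear queries. Nikolov and Tang [8] characterize unbiased private mean estimation with $\ell_p$ error, $p\ge2$. Chen and Rakhlin [9] characterize interactive locally private learning up to the logarithm of the size of the class, which for convex problems can be of order $d$.

Rejection sampling yields conversions among pure privacy, approximate privacy and short messages [10, 11, 12]. These relate specific pairs of definitions. We know of no earlier invariant that compares arbitrary definitions across learning problems, and no rate for convex learning that covers arbitrary definitions and bodies.

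### 1.2 Our setting

To a class $\mathcal Q$ of channels we attach its *histogram profile* $h(N)$, the least second moment of an unbiased report of a basis vector of $\mathbb R^N$. Write $\epsilon_n^*(\mathcal Q)$ for the minimax excess risk over arbitrarily interactive protocols. Our main result is that, for all $C$ and $\Theta$ and all $n$ above a polynomial threshold,
$$h_2\lesssim h_1\quad\Longrightarrow\quad \epsilon_n^*(\mathcal Q_2)\lesssim \log^2(2d)\,\epsilon_n^*(\mathcal Q_1).$$
A similar implication holds at every sample size for estimating the risks of any finite set of hypotheses, with no convexity. We also show that $\sqrt n\,\epsilon_n^*$ equals, within a factor $O(\log 2d)$, the Gaussian width of $\Theta$ under the noise of the best unbiased channel.

One consequence is a translation between the two definitions of [1]. Mutual-information privacy at level $I^*$ is equivalent to the following rule: the learner picks any $\alpha\ge1$, and the owner answers through an $\alpha$-differentially private channel with probability $\min\{1,I^*/\alpha\}$.

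### 1.3 Outline and techniques

Section 2 gives definitions and Section 3 states the rates. Section 4 contains the central construction, which cuts a channel into layers by likelihood ratio and sends each layer as a histogram report. Section 5 proves the lower bound and the comparisons. Appendix A proves achievability, and Appendix B contains the calculations for examples.

**Notation.** The symbols $c$, $\lesssim$ and $\asymp$ refer to universal constants. The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector. For a channel with rows $q_x$ and a distribution $\rho$ on inputs, $q_\rho=\sum_x\rho(x)q_x$. If the outputs lie in $\mathbb R^d$, then $\Sigma_x=\int zz^\top dq_x$ and $\Sigma_\rho=\int zz^\top dq_\rho$. The channel is *unbiased* on a set of vectors if $\int z\,dq_x=x$ on that set. The minimax theorem is used in its convex–concave form, with one side compact.

## 2 Problem Formulation

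### 2.1 Communication protocol

**Definition 1.** A *local constraint* is a class $\mathcal Q$ of channels that contains a channel with two different rows and is closed under:

1. randomized encoding of the input;
2. randomized processing of the output;
3. public mixing, in which one draws $\omega$ independently of the input, uses $Q_\omega\in\mathcal Q$, and releases $\omega$ with the output.

Examples are pure, approximate and Rényi differential privacy, and the constraint $\sup_P I(X;Z)\le I^*$ of [1]. Any nontrivial set of channels generates a constraint, for instance the $b$-bit channels or one fixed noisy channel.

In a protocol, the owners and the learner write finitely many messages on a public board, in any adaptive order. The protocol is *admissible* if, for each $i$ and each value of the other data, the channel from the $i$th datum to the whole transcript lies in $\mathcal Q$.

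Our lower bounds use two standard facts. Averaging over the other data leaves this channel in $\mathcal Q$. Also, the likelihood of a transcript is a product $\prod_i k_i(x_i)$, so independent data remain independent given the transcript. In our upper bounds each owner speaks only once.

### 2.2 The histogram profile

**Definition 2.** For $N\ge2$, let
$$h(N)=\inf\ \max_{i\le N}\ \mathbb E\big[|U|^2\mid i\big],$$
where the infimum is over channels in $\mathcal Q$ from $\{1,\dots,N\}$ to $\mathbb R^N$ with $\mathbb E[U\mid i]=e_i$. We write $H=h(2)$.

The following values are standard. Appendix B derives them.

| Constraint | Order of $h(N)$ |
|---|---|
| $\alpha$-differential privacy, $\alpha\le1$ | $N/\alpha^2$ |
| $\alpha$-differential privacy, $\alpha\ge1$ | $1+Ne^{-\alpha}$ |
| $b$ bits | $1+N2^{-b}$ |
| mutual information at most $I^*$ | $1+(\log N)/I^*$ |

### 2.3 Minimax error

Let $\epsilon_n^*(\mathcal Q)$ be the infimum over admissible protocols of the supremum over distributions of $\mathbb E R(\hat\theta)-\min_\Theta R$.

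For a finite family $\mathcal G$ of real functions on a finite set, let $n_{\mathcal Q}(\mathcal G,\varepsilon)$ be the least $n\ge1$ with the following property. Some admissible protocol with $n$ owners, under every distribution $P$, estimates all the means $Pg$, $g\in\mathcal G$, to within $\varepsilon$ with probability at least $2/3$.

## 3 Optimal Learning Rates and Tradeoffs

### 3.1 Minimax error under an arbitrary constraint

For $\Sigma\succeq0$, set $w(\Sigma)=\mathbb E\max_{\theta\in\Theta}\langle\theta,\Sigma^{1/2}G\rangle$. This function is monotone and subadditive, and $w(t\Sigma)=\sqrt t\,w(\Sigma)$. Define
$$\Gamma=\Gamma_{\mathcal Q}(C,\Theta)=\sup_P\ \inf_{Q}\ w(\Sigma_P),\tag{1}$$
where $P$ is finitely supported in $C$ and $Q\in\mathcal Q$ is unbiased on its support. Both $\Gamma$ and $\epsilon_n^*$ are invariant under the change of coordinates $x\mapsto Tx$, $\theta\mapsto T^{-\top}\theta$.

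Let $K(\Theta)$ be the supremum of $\mathbb E\|LG\|_\Theta$ over matrices $L=\mathbb E[\theta(G)G^\top]$, where $\theta(\cdot)$ takes values in $\Theta$ and $\|\cdot\|_\Theta$ has unit ball $\Theta$. Pisier's $K$-convexity inequality [13] gives $K(\Theta)\lesssim\log(2d)$ for every $\Theta$. For $\ell_p$ and Schatten-$p$ balls with fixed $1<p<\infty$, $K(\Theta)$ is bounded.

**Theorem 1.** *For every local constraint, all $C$ and $\Theta$, and all $n\ge(2d)^{c}H$,*
$$\frac{\Gamma}{K(\Theta)\sqrt n}\ \lesssim\ \epsilon_n^*(\mathcal Q)\ \lesssim\ \frac{\Gamma}{\sqrt n}.$$

The upper bound is attained, after a pilot phase, by mirror descent on unbiased perturbations of subgradients. This is the protocol proposed in [1]. At these sample sizes, no other form of communication improves on it by more than $O(K(\Theta))$.

### 3.2 Comparing constraints

In this subsection $\mathcal Q_1$ and $\mathcal Q_2$ are local constraints whose profiles satisfy, for some $A\ge1$,
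$$h_2(N)\le A\,h_1(N)\quad\text{for all }N.\tag{2}$$

**Theorem 2.** *Under (2), $\Gamma_{\mathcal Q_2}(C,\Theta)\lesssim\sqrt A\log(2d)\,\Gamma_{\mathcal Q_1}(C,\Theta)$ for all $C$ and $\Theta$. Hence, for $n\ge(2d)^cA\,h_1(2)$,*
$$\epsilon_n^*(\mathcal Q_2)\lesssim\sqrt A\,\log^2(2d)\,\epsilon_n^*(\mathcal Q_1).$$
*Conversely, $\Gamma_{\mathcal Q}^2\asymp h(N)$ when $C$ and $\Theta$ are the unit $\ell_1$ and $\ell_2$ balls of $\mathbb R^N$.*

The next theorem requires neither convexity nor a large sample.

**Theorem 3.** *Under (2), every family $\mathcal G$ of $k$ functions and every $\varepsilon>0$ satisfy*
$$n_{\mathcal Q_2}(\mathcal G,40\varepsilon)\lesssim A\log^4(2k)\;n_{\mathcal Q_1}(\mathcal G,\varepsilon).$$
*The protocol under $\mathcal Q_2$ has $O(\log 2k)$ rounds.*

Given a profile $h$, let $\mathcal D(h)$ be the constraint generated by the following channels, for $N\ge2$. With probability $1/h(N)$ the owner uses a $(\log N)$-differentially private channel, and otherwise she is silent.

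**Corollary 1.** *If $\mathcal Q$ has profile $h$, then $\mathcal D(h)$ has profile of order $h$. Theorems 2 and 3 therefore apply in both directions between $\mathcal Q$ and $\mathcal D(h)$, with $A\lesssim1$.*

**Remarks.** The mutual-information row of the table gives the translation announced in Section 1.2. The table also shows that $b$-bit communication is equivalent, in the same sense, to $(b\log2)$-differential privacy.

When $C$ and $\Theta$ are Euclidean balls, the effective sample size under any constraint is, up to powers of $\log 2d$,
$$n\,\max_N\frac{\min\{1,(\log N)/d\}}{h(N)}.\tag{3}$$
This recovers both $nI^*/d$ and $n\alpha^2/d$.

No single value of $\alpha$ corresponds to a given $I^*$. Fix $s$, let $C$ be the convex hull of the unit rank-one tensors in $(\mathbb R^k)^{\otimes s}$, and let $\Theta$ be the Euclidean unit ball. For $1\le\alpha,I^*\le k$, with constants depending on $s$,
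$$\Gamma^2\asymp(k/\alpha)^s\ \text{ under differential privacy},\qquad \Gamma^2\lesssim k/I^*\ \text{ under mutual information}.\tag{4}$$

Finally, some logarithmic loss in Theorem 2 is necessary. Appendix B gives constraints with $A\lesssim1$ and $\Gamma_{\mathcal Q_2}\gtrsim\sqrt{\log d}\;\Gamma_{\mathcal Q_1}$.

## 4 Simulating Privacy-Preserving Distributions

Both comparisons rest on the following statement about a single report.

**Theorem 4.** *Assume (2), and put $\lambda=cA\log^2(2d)$. Take any channel in $\mathcal Q_1$ from a finite set $\mathcal X$ to $\mathbb R^d$, with finite second moments $\Sigma_x$. There are a distribution $\rho$ on $\mathcal X$ and a channel in $\mathcal Q_2$ that has the same conditional means and whose second moment at each $x$ is at most $\lambda(\Sigma_x+\Sigma_\rho)$.*

### 4.1 What the profile controls

Write $\Delta(q,r)=\int(q-r)^2/(q+r)$, using densities.

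**Lemma 1.** *Every local constraint has the following properties.*

*(a) The profile is nondecreasing, and $h(2N+1)\le25h(N)$.*

*(b) Any two rows of a channel satisfy $\Delta\le3/H$. Some channel on inputs $s\in[-1,1]$ has an output $S$ with mean $s$, second moment at most $8H$, and $|S|\le4H$.*

*(c) Let $T$ be a linear map from a Euclidean space to $\mathbb R^d$. Some channel on inputs $|v|\le1$ has mean $Tv$ and second moment at most $cH\,TT^\top$. If $v\in\mathbb R^d$, there is also a "bounded channel" with mean $Tv$, second moment at most $8dH\,TT^\top$, and $|Z|\le4dH\|T\|$.*

*(d) For each channel with finitely many inputs and each $N$, there is a $\rho$ such that $\int(q_x-Nq_\rho)_+\le8/h(N)$ for all $x$.*

*Proof.* (a) Monotonicity follows by dropping coordinates. Split $2N+1$ symbols into five groups of size at most $N-1$. Choose a group publicly, encode all other symbols as a dummy, and multiply the non-dummy coordinates of the report by five.

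(b) Let rows $q,r$ encode $+1,-1$. The statistic $S=2(q-r)/((q+r)\Delta)$ is unbiased, has second moment at most $4/\Delta$, and satisfies $|S|\le2/\Delta$. Reporting $((1+S)/2,(1-S)/2)$ and using $\Delta\le2$ gives $H\le3/\Delta$.

Conversely, take a binary histogram channel with second moment at most $2H$. Cauchy–Schwarz applied to $\int(U_1-U_2)(q-r)=2$ gives $\Delta\ge1/(2H)$. Use its statistic $S$, after rounding $s$ to a random sign with mean $s$.

(c) Draw $G$ publicly, send $|v|\operatorname{sign}\langle G,v\rangle$ by (b), and output $\sqrt{\pi/2}\,S\,TG$. This is a version of the hemisphere mechanism of [1]. For the bounded channel, draw a coordinate $j$ uniformly, send $v_j$, and output $dS\,Te_j$.

(d) We use Shannon's random coding with threshold decoding. Fix an input law $P$, and let $\ell(x,y)=(dq_x/dq_P)(y)$. Let $\beta$ and $\beta'$ be the probabilities that $\ell>N$ under the joint law and under the product of its marginals. Then $\beta'\le\beta/N$. We may assume $\beta>0$.

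Draw $X_1,\dots,X_N$ from $P$ publicly, and encode $i$ as $X_i$. The vector with coordinates
$$U_j=\frac{\mathbf 1\{\ell(X_j,Y)>N\}-\beta'}{\beta-\beta'}$$
has mean $e_i$ and second moment at most $2\beta/(\beta/2)^2=8/\beta$. Hence
$$\sum_xP(x)\int(q_x-Nq_P)_+\le\beta\le8/h(N).$$
The expression $\sum_xP(x)\int(q_x-Nq_\rho)_+$ is linear in $P$ and convex in $\rho$, so the minimax theorem completes the proof. ∎

Part (d) says that a constraint that is poor for histograms rarely produces large likelihood ratios. The next lemma says that a constraint that is good for histograms can reproduce them.

### 4.2 Sending one layer

**Lemma 2.** *Let $r$ be a probability measure on $\mathbb R^d$ with finite second moment. Let $\mu_x\le Nr$ be nonnegative measures of mass at most $p\in(0,1]$. Some channel in $\mathcal Q$ has mean $\int z\,d\mu_x$ and second moment at most*
$$c\,p\,h(N)\Big(\int zz^\top dr+\int zz^\top d\mu_x\Big).$$

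*Proof.* Put $B=\lceil1/p\rceil$. Publicly draw independent codewords $z_{ik}\sim r$ and uniform signs $\sigma_{ik}$, for $i\le N$ and $k\le B$.

The owner marks each pair $(i,k)$ independently with probability $g(z_{ik})$, where $g=\frac1{4N}\frac{d\mu_x}{dr}$. Let $\bar g=\int g\,dr$, so that $NB\bar g\le1/2$. If exactly one pair is marked, she selects it with probability $\frac12(1-\bar g)^{1-NB}\le1$. Her symbol is $(i,\sigma_{ik})$ if she selects $(i,k)$, and a dummy if she selects nothing.

She sends the symbol through a histogram channel on $2N+1$ symbols. Let $U_i$ be the difference of the output coordinates $(i,+)$ and $(i,-)$. By Lemma 1(a), we can arrange $\mathbb E[|U|^2\mid\text{symbol}]\le100h(N)$. The output is
$$Z=\frac8B\sum_{i,k}U_i\,\sigma_{ik}\,z_{ik}.$$

The sign of an unselected pair is independent of everything else. Thus the $(i,k)$ summand has mean
$$\mathbb E\big[z_{ik}\mathbf 1\{(i,k)\text{ selected}\}\big]=\tfrac12\int zg\,dr=\tfrac1{8N}\int z\,d\mu_x,$$
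which gives the stated mean. Since at most one pair is selected, all cross terms in $\mathbb E ZZ^\top$ vanish.

Given the marks, $U$ is independent of the codewords, and an unmarked codeword has law $(1-g)r/(1-\bar g)\le2r$. Summing over unmarked and marked pairs separately,
$$\mathbb E ZZ^\top\preceq\frac{64}{B^2}\,100h(N)\Big(2B\int zz^\top dr+NB\int zz^\top g\,dr\Big).$$
The claim follows because $1/B\le p$. ∎

### 4.3 Proof of Theorem 4

Set $N_0=2$ and $J=\lceil\log_2d\rceil$. For $1\le j\le J$, let $N_j$ be the least $N$ with $h_1(N)\ge2h_1(N_{j-1})$. Lemma 1(a) gives $h_1(N_j)\le50h_1(N_{j-1})$. For $0\le j\le J$, let $r_j=q_{\rho_j}$ be given by Lemma 1(d) at $N_j$.

If some $N_j$ does not exist, stop at that index, taking $N_j=\max\{2,|\mathcal X|\}$ and $\rho_j$ uniform. The bound on $h_1(N_j)$ still holds, and the last term in (5) below is zero.

Define the measures $m_{x,j}=\min\{q_x,\max_{i\le j}N_ir_i\}$. Then
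$$q_x=r_0+(m_{x,0}-r_0)+\sum_{j=1}^J(m_{x,j}-m_{x,j-1})+(q_x-m_{x,J}).\tag{5}$$
We send the integral of $z$ against each term by a channel in $\mathcal Q_2$.

*First term.* The integral is a constant vector, whose outer square is at most $\Sigma_{\rho_0}$.

*Second term.* Its density with respect to $r_0$ is $v_x=\min\{dq_x/dr_0,2\}-1$, and
$$\int v_x^2\,dr_0\le3\Delta(q_x,r_0)\le9/h_1(2).$$
On the span of the $v_x$ in $L_2(r_0)$, the map $Tv=\int zv\,dr_0$ satisfies $TT^\top\preceq\Sigma_{\rho_0}$. Lemma 1(c) gives second moment at most $cA\Sigma_{\rho_0}$.

*Layers.* The $j$th layer is bounded by both $q_x$ and $N_jr_j$, and has mass at most $\min\{1,8/h_1(N_{j-1})\}$. Lemma 2 gives second moment at most $cA(\Sigma_x+\Sigma_{\rho_j})$.

*Last term.* Its mass is at most $8/(d\,h_1(2))$. Working in the span of the outputs, let $\rho_*$ maximize $\det\Sigma_\rho$. The first-order condition, as in the Kiefer–Wolfowitz theorem, is $\operatorname{tr}(\Sigma_{\rho_*}^{-1}\Sigma_x)\le d$ for all $x$. By Cauchy–Schwarz, the vector $F(x)$ to be sent satisfies $|\Sigma_{\rho_*}^{-1/2}F(x)|^2\le8/h_1(2)$. Lemma 1(c) gives second moment at most $cA\Sigma_{\rho_*}$.

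Finally, choose one of the $J+3$ channels uniformly and multiply its output by $J+3$. The mean is $\int z\,dq_x$. The second moment is at most $cA(J+3)^2(\Sigma_x+\Sigma_\rho)$, where $\rho$ averages the reference distributions used. ∎

## 5 Proofs of Statistical Rates

### 5.1 Reduction to a hard score

Let $\theta(G)$ maximize $\langle\theta,G\rangle$ over $\Theta$. In this section $L=\mathbb E[\theta(G)G^\top]$ and $\gamma=\operatorname{tr}L=w(\mathrm{Id})$.

**Lemma 3.** *The matrix $L$ is symmetric positive definite, and $\nabla w(\mathrm{Id})=L/2$. The function $S\mapsto w(S^{-1})$ is convex on positive definite matrices.*

*Proof.* By Gaussian integration by parts, $L$ is the Hessian at zero of $y\mapsto\mathbb E\max_\theta\langle\theta,y+G\rangle$. It has no null direction because a norm is not affine on any line. Differentiating under the expectation gives $\nabla w(\mathrm{Id})$.

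For convexity, change coordinates so that a given convex combination is $\sum_ip_iS_i=\mathrm{Id}$. For a unit vector $u$, two applications of Jensen's inequality give
$$\sum_ip_i\,u^\top S_i^{-1/2}u\ge\sum_ip_i\,(u^\top S_iu)^{-1/2}\ge1.$$
So $T=\sum_ip_iS_i^{-1/2}$ satisfies $T^2\succeq\mathrm{Id}$. Then $w(\mathrm{Id})\le w(T^2)\le\sum_ip_iw(S_i^{-1})$ by the triangle inequality. ∎

**Lemma 4.** *In suitable coordinates, $\gamma\ge\Gamma/4$, and there are a finitely supported $P$ on $C$ and a function $\phi$ with values in $\mathbb R^d$ such that, for $X\sim P$,*
$$\mathbb E\phi(X)=0,\qquad \mathbb E[X\phi(X)^\top]=L^{1/2},\qquad \mathbb E\big|\mathbb E[\phi(X)\mid Y]\big|^2\le\gamma\tag{6}$$
*for the output $Y$ of every channel in $\mathcal Q$.*

*Proof.* Take a law for which the infimum in (1) is at least $\Gamma/2$. Give weight $1/4$ to it, $1/4$ to its reflection, and $1/2$ to a finitely supported symmetric law on $C$ that spans $\mathbb R^d$. Call the result $P$.

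The matrices $\Sigma_P$ of unbiased channels form a convex set on which $w\ge\Gamma/4$. Minimize $w$ over its closure. The minimizer dominates $\mathbb EXX^\top\succ0$, so we may choose coordinates in which it is $\mathrm{Id}$. First-order optimality gives $\operatorname{tr}(L\Sigma_P)\ge\gamma$ throughout the set. Equivalently, every channel with conditional mean $F(x)=L^{1/2}x$ has $\mathbb E|Z|^2\ge\gamma$.

To a channel associate the operator $W\phi=\mathbb E[\mathbb E[\phi\mid Y]\mid X]$ on the finite-dimensional space $L_2(P)$. By least-norm duality, the least second moment of a function of $Y$ with conditional mean $F$ is
$$\sup_\phi\ 2\langle\phi,F\rangle-\langle\phi,W\phi\rangle.$$
This supremum is therefore at least $\gamma$. The operators $W$ form a bounded convex set. It contains a positive definite element, namely that of a histogram channel on the support of $P$. Mixing with this element extends the bound to the closure of the set.

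Put $\iota(\phi)=\sup_W\langle\phi,W\phi\rangle$. By the minimax theorem, the maximum $v$ of $2\langle\phi,F\rangle-\iota(\phi)$ is at least $\gamma$. It is attained because $\iota$ is coercive. A maximizer has mean zero, since $F$ does. By homogeneity it satisfies $\iota(\phi)=\langle\phi,F\rangle=v$.

Let $M=\mathbb E[X\phi^\top]$. For an unbiased channel, $M=\mathbb E[Z\,\mathbb E[\phi\mid Z]^\top]$, so Bessel's inequality gives $\|\Sigma_P^{-1/2}M\|_{\rm F}^2\le v$. Letting $\Sigma_P\to\mathrm{Id}$ yields $\|M\|_{\rm F}^2\le v$. Then
$$v=\operatorname{tr}(L^{1/2}M)\le\sqrt{\gamma v}\le v.$$
Equality throughout forces $v=\gamma$ and $M=L^{1/2}$. ∎

### 5.2 Proof of Theorem 1

We prove the lower bound here, using $P$ and $\phi$ from Lemma 4. The upper bound is in Appendix A.

**Constructing the losses.** Put $a=\mathbb E|\phi|$. Send $\operatorname{sign}\phi_j(X)$ by Lemma 1(b). Then (6) gives $\mathbb E|\phi_j|=\mathbb E[\phi_jS]\le\sqrt{8H\gamma}$, so $a\le d\sqrt{8H\gamma}$.

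Let $E$ be the span of the eigenvectors of $L$ with eigenvalues $\lambda_j\ge\gamma/(2d)$. Below, sums over $j$ run over these eigenvectors, so $\sum_j\lambda_j\ge\gamma/2$. For $\xi\in E$, define
$$P_\xi=\Big(\tfrac12+\tfrac{|\phi|}{2a}+\langle L^{-1/2}\xi,\phi\rangle\Big)P.$$
If $|\xi|\le r_0:=1/(16d^{3/2}\sqrt H)$, the last term is at most $|\phi|/(4a)$ in absolute value. So $P_\xi$ is a probability distribution with $P_\xi\ge P/2$. Its mean is $\mu_0+\xi$, where $\mu_0$ is the mean at $\xi=0$. Since $\mu_0\pm\xi\in C$, every such $\xi$ lies in $C$.

With $\kappa=150K(\Theta)$, give an owner with datum $x$ the loss
$$f_x(\theta)=\tfrac13\big(\Psi(\theta)-\langle x-\mu_0,\theta\rangle\big),\qquad \Psi(\theta)=\frac{\kappa}{2\sqrt n}\sum_j\frac{\theta_j^2}{\lambda_j}.$$
Every $\theta\in\Theta$ has $|\theta|\le\sqrt{\pi/2}\,\gamma$. Hence $|\nabla\Psi|\le3\kappa d/\sqrt n\le r_0$ when $n\ge(2d)^cH$, and so $\nabla f_x\in C$.

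Draw the $\xi_j$ independently with density $\sqrt n\cos^2(\pi\sqrt n\,t/2)$ on $|t|\le1/\sqrt n$. This density has Fisher information $\pi^2n$, and $|\xi|\le\sqrt{d/n}\le r_0$.

**Bounding the information.** Put $\psi=\phi P/P_\xi$. The score of the transcript $Y$ for $\xi_j$ is $\lambda_j^{-1/2}\sum_i\mathbb E[\psi_j(X_i)\mid Y]$. The summands are orthogonal, because the data are independent both before and after conditioning on $Y$.

Let $q_x$ be the channel from $X_i$ to $Y$. By (6),
$$\mathbb E\big|\mathbb E[\psi(X_i)\mid Y]\big|^2=\int\frac{|\sum_x\phi(x)P(x)q_x|^2}{q_{P_\xi}}\le2\gamma.$$
The prior-averaged Fisher informations $\mathcal I_j$ therefore satisfy $\sum_j\lambda_j\mathcal I_j\le2n\gamma$.

**Applying the van Trees inequality.** Every estimator satisfies $\mathbb E(\hat\xi_j-\xi_j)^2\ge1/(\mathcal I_j+\pi^2n)$ [14]. By Cauchy–Schwarz,
$$\sum_j\lambda_j\,\mathbb E(\hat\xi_j-\xi_j)^2\ge\frac{(\gamma/2)^2}{(2+\pi^2)n\gamma}\ge\frac{\gamma}{48n}.$$
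Take $\hat\xi_j=\kappa\hat\theta_j/(\sqrt n\lambda_j)$. Compare $\hat\theta$ with $\sqrt nL\xi/\kappa$ when that point lies in $\Theta$, and with $0$ otherwise. Completing the square gives
$$3\big(R(\hat\theta)-\min R\big)\ge\frac{\sqrt n}{2\kappa}\Big(\sum_j\lambda_j(\hat\xi_j-\xi_j)^2-\frac\gamma n\,\mathbf 1\{\sqrt nL\xi\notin\kappa\Theta\}\Big).$$

The variables $\sqrt n\,\xi_j$ are independent, symmetric and bounded by one. The contraction principle gives $\mathbb E\|\sqrt nL\xi\|_\Theta\le\sqrt{\pi/2}\,K(\Theta)$, so the indicator has mean at most $1/100$. The expected excess risk is thus at least $c\gamma/(\kappa\sqrt n)$. ∎

### 5.3 Proof of Theorem 2

Apply Lemma 4 to $\mathcal Q_2$, and let $\mathcal X$ be the support of $P$. Consider any channel in $\mathcal Q_1$ from $\mathcal X$ to $\mathbb R^d$, with conditional mean $F$ and $V=\max_x\operatorname{tr}\Sigma_x<\infty$. Let $Z'$ be its simulation from Theorem 4. By (6),
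$$\mathbb E_P\langle\phi,F\rangle=\mathbb E\langle\mathbb E[\phi\mid Z'],Z'\rangle\le\sqrt{2\lambda V\gamma}.$$
Hence $2\mathbb E_P\langle\phi,F\rangle-V\le2\lambda\gamma$. By the minimax theorem, a single distribution $P_1$ on $\mathcal X$ satisfies
$$2\mathbb E_P\langle\phi,F\rangle-\mathbb E_{P_1}|Z|^2\le2\lambda\gamma\tag{7}$$
for all such channels.

Now let $Z$ be the output of an unbiased channel in $\mathcal Q_1$, with second moment $\Sigma$ under $(P+P_1)/2$. Applying (7) to $\frac12L^{1/2}\Sigma^{-1}Z$ gives $\operatorname{tr}(L\Sigma^{-1})\le4\lambda\gamma$. The tangent inequality for the convex function of Lemma 3 yields
$$w(4\lambda\Sigma)\ge\gamma-\tfrac12\operatorname{tr}\big(L((4\lambda\Sigma)^{-1}-\mathrm{Id})\big)\ge\gamma.$$
Therefore $\Gamma_{\mathcal Q_1}\ge\Gamma_{\mathcal Q_2}/(8\sqrt\lambda)$. The comparison of errors follows from Theorem 1.

For the converse, $w(\Sigma)^2\asymp\operatorname{tr}\Sigma$ on the Euclidean ball. Rounding to a signed basis vector gives $\Gamma^2\lesssim h(2N)\lesssim h(N)$. For the reverse inequality, take $P$ uniform on $e_1,\dots,e_N$. A public random permutation makes the second moment at every input equal to its average under $P$. ∎

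### 5.4 Proof of Theorem 3

Fix a protocol for $\mathcal Q_1$ with $n=n_{\mathcal Q_1}(\mathcal G,\varepsilon)$ owners. We extract from it statistics that overestimate each function and whose variance is controlled by the amount of overestimation. This one-step minimax argument is related to those in [9].

**Reducing to one owner.** Fix $P_0$. Let $q_x$ be the channel that chooses $i$ uniformly, gives $x$ to owner $i$, draws the other data from $P_0$, and outputs $i$ and the transcript. We claim that for all $P$ and all $g\in\pm\mathcal G$,
$$Pg-P_0g\le5\varepsilon+12n\varepsilon\,\Delta(q_P,q_{P_0}).\tag{8}$$

Suppose the left side exceeds $5\varepsilon$. Set $t=5\varepsilon/(2(Pg-P_0g))<1/2$ and $P_t=(1-t)P_0+tP$. The means of $g$ under $P_0$ and $P_t$ differ by more than $2\varepsilon$, so the transcript laws are at total variation distance at least $1/3$.

By the product form of the likelihood, their Kullback–Leibler divergence is $nD(q_{P_0}\|q_{P_t})$. Pinsker's inequality, convexity and $D\le\chi^2$ give
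$$\tfrac29\le nD(q_{P_0}\|q_{P_t})\le2nt\,D\big(q_{P_0}\,\|\,\tfrac12(q_{P_0}+q_P)\big)\le nt\,\Delta(q_P,q_{P_0}).$$
This proves (8).

**Constructing overestimates.** We have the identity
$$12n\varepsilon\,\Delta(q,r)=\sup_\psi\Big\{\int\psi\,(q-r)-\frac1{48n\varepsilon}\int\psi^2(q+r)\Big\}.$$
Insert it in (8) and exchange $P$ and $\psi$ by the minimax theorem, allowing slack $\varepsilon$. This gives a statistic $\psi_g$ for each $g$. With $c_g=P_0g+6\varepsilon-\int\psi_g\,dq_{P_0}$, it satisfies
$$D_g(x):=c_g+\mathbb E[\psi_g\mid x]-g(x)\ \ge\ \frac{\mathbb E[\psi_g^2\mid x]}{48n\varepsilon}\quad\text{for all }x,\tag{9}$$
and $P_0D_g=6\varepsilon$.

Property (9) is preserved by public mixing, with the constants $c_g$ averaged. Let $\mathcal S\subseteq\mathcal G$. A second use of the minimax theorem, over $P_0$, gives a channel in $\mathcal Q_1$ that satisfies (9) and for which the average of $D_g(x)$ over $g\in\pm\mathcal S$ is at most $7\varepsilon$ at every $x$.

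**Halving the family.** Apply Theorem 4 to the vector $(\psi_g)_{g\in\pm\mathcal S}$, so that $\lambda\lesssim A\log^2(2k)$. Under the true distribution $P$, coordinate $g$ of the simulated report has second moment at most $48\lambda n\varepsilon(PD_g+\rho D_g)$.

Use medians of means on $O(\lambda n\log2k)$ owners. With probability at least $1-1/(3k)$, we obtain for all $g\in\pm\mathcal S$ estimates $\hat g$ with
$$|\hat g-Pg-PD_g|\le\sqrt{\varepsilon(PD_g+\rho D_g)}\le\tfrac12(\varepsilon+PD_g+\rho D_g).$$
The learner knows $\rho$, and so can compute $u_g=\hat g+\frac12(\varepsilon+\rho D_g)$. Then
$$0\le u_g-Pg\le\varepsilon+\tfrac32PD_g+\rho D_g.$$

The intervals $[-u_{-g},u_g]$, $g\in\mathcal S$, contain the true means and have average length at most $40\varepsilon$. At least half have length at most $80\varepsilon$. Output their midpoints, and repeat on the remaining functions with fresh owners. After at most $\log_2(2k)\le k$ rounds, none remain. ∎

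## 6 Discussion

For the tasks studied here, choosing a definition of local privacy amounts to choosing a histogram profile. Mechanisms and lower bounds can be developed once, for subsampled differential privacy, and then transferred. The equivalence concerns statistical utility only. Two definitions with the same profile may protect an individual very differently.

Several questions remain. Theorems 1 and 2 need a sample size polynomial in $d$, and we make no claim about convex learning below that threshold. We have not determined the best powers of the logarithms, and the constructions need not be computationally efficient. Definition 1 allows arbitrary encoders, so it excludes rules that protect only a designated feature of the datum.

## Appendix A: Achievability by Stochastic Mirror Descent

The best channel in (1) depends on the law of the gradient, which is unknown and varies with the query point. We show that, near the optimum, this law is almost constant in the directions that matter. The split of a loss into an affine part and a nonnegative remainder is adapted from [15].

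By John's theorem and scaling, assume $B_2\subseteq C\subseteq\sqrt dB_2$ and $\max_\Theta|\theta|=1$, where $B_2$ is the Euclidean unit ball. Write $m=n/H$, and let "poly" denote quantities at most $(2d)^{O(1)}$.

The bounded channel of Lemma 1(c) sends any $x\in C$ with second moment at most $V\,\mathrm{Id}$, where $V=8d^2H$. Also,
$$\sqrt H\lesssim\Gamma\le\mathrm{poly}\cdot\sqrt H.\tag{10}$$
For the left side, take $P$ uniform on $\pm\theta$ for a unit vector $\theta\in\Theta$. Lemma 1(b) and Cauchy–Schwarz give $\mathbb E\langle\theta,Z\rangle^2\ge2H/3$ for every unbiased channel.

A *query* estimates the mean of a $[-1,1]$-valued function of the datum to accuracy $1/\mathrm{poly}$. The pilot below makes poly queries. By Lemma 1(b) and Bernstein's inequality, $\mathrm{poly}\cdot H\log m\le n/2$ owners answer them all correctly with probability $1-1/m$. Failure adds at most $2\sqrt d/m\lesssim\Gamma/\sqrt n$ to the risk, so we condition on success.

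### A.1 Finding a channel

Take a $\frac12$-net $\mathcal X$ of $C$ in its own norm. Then $|\mathcal X|\le5^d$ and $C\subseteq2\operatorname{conv}\mathcal X$.

**Lemma 5.** *There is $V'=\mathrm{poly}\cdot H$ such that, for every $P$ on $\mathcal X$, some channel unbiased on $\mathcal X$ has $w(\Sigma_P)\lesssim\Gamma$, $\max_x\operatorname{tr}\Sigma_x\le V'$ and $|Z|\le V'$.*

*Proof.* Given $\rho$ on $\mathcal X$, let $P'$ be the average of $P$, $\rho$ and the uniform law. Take an unbiased channel with $w(\Sigma_{P'})\le2\Gamma$. Let $\Pi$ project onto the eigenvectors of $\Sigma_{P'}$ with eigenvalue at most $V$.

With equal probabilities, output $2\Pi Z$ or $2(\mathrm{Id}-\Pi)$ times the output of the bounded channel. The result is unbiased. Its second moment $\Sigma'$ under $P'$ is at most both $2\Sigma_{P'}$ and $2V\mathrm{Id}$. So $S_\rho=3\Sigma'+(H/d)\mathrm{Id}$ dominates its second moment under $P$, and
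$$w(S_\rho)\lesssim\Gamma,\qquad(H/d)\mathrm{Id}\preceq S_\rho\preceq7V\mathrm{Id},\qquad\mathbb E_\rho|Z|^2\le6dV.$$

By the minimax theorem, a finite mixture of these channels has $\mathbb E[|Z|^2\mid x]\le7dV$ for all $x$. Let its weights be $p_i$ and its matrices $S_i$, and put $\bar S=(\sum_ip_iS_i^{-1})^{-1}$. Multiply the output of component $i$ by $\bar SS_i^{-1}$.

The new channel is unbiased and has $\Sigma_P\preceq\bar S$. Lemma 3 gives $w(\bar S)\lesssim\Gamma$. Moreover $\max_x\operatorname{tr}\Sigma_x\le V''$ for some $V''=\mathrm{poly}\cdot H$.

Finally, replace outputs of norm above $dV''$ by zero. The bias at each $x$ has norm at most $1/d$. The bounded channel sends the correction with second moment at most $(8H/d)\mathrm{Id}$. Choose between the truncated channel and the correction with equal probabilities, and double the output. ∎

**Lemma 6.** *If owners hold samples from an unknown $P$ on $\mathcal X$, then poly queries yield a channel as in Lemma 5 and a known matrix $S\succeq\Sigma_P$ with $w(S)\lesssim\Gamma$.*

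*Proof.* We use multiplicative weights [16], starting from uniform $\hat P$. Take the channel of Lemma 5 for $\hat P$, and estimate the entries of its $\Sigma_P$ to accuracy $H/d^2$. If all estimates are within $2H/d^2$ of the entries of $\Sigma_{\hat P}$, return $S=\Sigma_{\hat P}+(3H/d)\mathrm{Id}$.

Otherwise we have found an entry $g(x)=\pm(\Sigma_x)_{jk}/V'$ with $Pg-\hat Pg\ge t:=H/(d^2V')$. Reweighting $\hat P$ by $e^{tg}$ decreases $D(P\|\hat P)$ by at least $t^2/2$. There are at most $2t^{-2}\log|\mathcal X|$ such updates. ∎

### A.2 Localizing the optimum

Fix $0<\eta\le\delta\le1$, both inverse polynomial and chosen below. Let $\theta^*$ minimize $R$, and write $R^*=R(\theta^*)$ and $\nabla R=\mathbb E\nabla f$.

For any $|v|\le1$, projected subgradient descent with queried gradients produces $T=\mathrm{poly}$ iterates satisfying
$$\frac1T\sum_t\langle\nabla R(\theta_t)-v,\theta_t-\theta\rangle\le\eta\quad\text{for all }\theta\in\Theta.$$
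Their average minimizes $R-\langle v,\cdot\rangle$ to within $\eta$.

Run this with $v=0$, and let $p_0$ be the average iterate. Let $a_f$ be the average of the tangent planes of $f$ at the iterates, and let $b_f\in C$ be its slope. Then $a_f\le f$ and $\mathbb Ea_f\ge R^*-\eta$ on $\Theta$.

Next we collect near-optimal points $p_1,\dots,p_k$, maintaining the matrix
$$M=\delta^2\mathrm{Id}+\sum_i(p_i-p_0)(p_i-p_0)^\top.$$
For each of the $2d$ vectors $v=\pm M^{-1/2}e_j$, minimize $R-\eta\langle v,\cdot\rangle$ to within $\eta$. The result $p$ satisfies
$$R(p)\le R^*+3\eta/\delta,\qquad\langle v,\theta^*-p\rangle\le1.$$
If $\langle v,p-p_0\rangle\ge1$, add $p$ to the collection and restart the scan over $v$. Each addition at least doubles $\det M$. Since $\det M\le(\delta^2+4k)^d$, the process stops with $k\lesssim d\log(2d/\delta)$. At that point the convex set
$$\Theta_0=\{\theta\in\Theta:\|M^{-1/2}(\theta-p_0)\|_\infty\le2\}$$
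contains $\theta^*$ and every $p_i$.

For $\theta\in\Theta$, the vector $u=\nabla f(\theta)-b_f$ is a subgradient of the nonnegative function $f-a_f$. So $\langle u,\theta-p_i\rangle\ge-(f-a_f)(p_i)$, and therefore
$$|\langle u,\theta-p_i\rangle|\le\langle u,\theta-p_i\rangle+2(f-a_f)(p_i).$$
Both $\mathbb E(f-a_f)(p_i)$ and $\mathbb E[a_f(p_i)-a_f(\theta)]$ are at most $4\eta/\delta$. Taking expectations gives, for $0\le i\le k$,
$$\mathbb E|\langle u,\theta-p_i\rangle|\le\langle\nabla R(\theta),\theta-p_i\rangle+12\eta/\delta.\tag{11}$$

To finish the pilot, fix a mean-preserving random rounding from $C/2$ to $\mathcal X$. Apply Lemma 6 to the rounding of $b_f/2$, obtaining a channel and a matrix $S$.

### A.3 The main phase

We write $n$ for the number of remaining owners. At the query point $\theta_t$, the owner computes $u=\nabla f(\theta_t)-b_f$. She splits her subgradient as $g+u'$, where
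$$(g,u')=\begin{cases}(b_f,\,u)&\text{if }|M^{1/2}u|\le d^{-2},\\ (\nabla f(\theta_t),\,0)&\text{otherwise.}\end{cases}$$
Let $\beta_t$ be the conditional probability of the second case.

With probability $1/2$ she rounds $g/2$, uses the channel from Lemma 6, and multiplies the output by four. Otherwise she sends $u'$ by the bounded channel with $T=d^{-2}M^{-1/2}$ and doubles the output. Given the past, her report $Z_t$ has mean $\nabla R(\theta_t)$ and satisfies
$$\mathbb E Z_tZ_t^\top\preceq\Sigma+8\beta_tV'\mathrm{Id},\qquad\mathbb E|Z_t|^3\le\mathrm{poly}\cdot H^2,$$
where
$$\Sigma=8S+16Hd^{-3}M^{-1}+(H/d)\mathrm{Id}.$$
By (10) and the definition of $\Theta_0$, the width $w_0=\mathbb E\max_{\Theta_0}\langle\theta,\Sigma^{1/2}G\rangle$ satisfies $w_0\lesssim\Gamma$.

We use the Gaussian-smoothed potential of [17]:
$$\Phi(y)=\mathbb E\max_{\theta\in\Theta_0}\langle\theta,y+\sqrt n\,\Sigma^{1/2}G\rangle,\qquad\theta_t=\nabla\Phi\Big(-\sum_{s<t}Z_s\Big)\in\Theta_0.$$
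Here $\Phi(0)=\sqrt n\,w_0$, and $\Phi(y)\ge\langle\theta,y\rangle$ for $\theta\in\Theta_0$. Let $\vartheta$ be the maximizer inside the expectation. Gaussian integration by parts gives
$$\operatorname{tr}(\Sigma\nabla^2\Phi)=\frac{\mathbb E\langle\vartheta,\Sigma^{1/2}G\rangle}{\sqrt n}\le\frac{w_0}{\sqrt n},$$
$$|\nabla^3\Phi[z,z,z]|=\frac1n\Big|\mathbb E\,\langle\vartheta,z\rangle\big(\langle\Sigma^{-1/2}z,G\rangle^2-|\Sigma^{-1/2}z|^2\big)\Big|\le\frac{2d|z|^3}{nH}.$$

Define
$$\mathcal R=\max_{\theta\in\Theta_0}\frac1n\sum_t\mathbb E\langle\nabla R(\theta_t),\theta_t-\theta\rangle,\qquad\bar\beta=\frac1n\sum_t\mathbb E\beta_t.$$
Telescoping the Taylor expansions of $\Phi$, and using $\mathrm{Id}\preceq(d/H)\Sigma$, we get
$$\mathcal R\le\frac{w_0}{\sqrt n}\Big(\frac32+\frac{4dV'}H\bar\beta\Big)+\frac{\mathrm{poly}}m.\tag{12}$$
With only $\bar\beta\le1$, this shows $\mathcal R\le\mathrm{poly}/\sqrt m$.

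We use this weak bound to control $\bar\beta$. Since $|M^{1/2}u|\le2\delta\sqrt d+\sum_i|\langle u,p_i-p_0\rangle|$, Markov's inequality and (11) give
$$\bar\beta\le d^2\big(2\delta\sqrt d+24k\eta/\delta+2k\mathcal R\big).$$
The constant $V'$ does not depend on $\delta$ or $\eta$. Choose $\delta$, then $\eta$, and then the polynomial lower bound on $m$, so that $\bar\beta\le H/(dV')$ and the last term of (12) is at most $1/\sqrt m$. By (10) and (12), $\mathcal R\lesssim\Gamma/\sqrt n$. Since $\theta^*\in\Theta_0$, the average iterate has expected excess risk at most $\mathcal R$. ∎

## Appendix B: Calculation of Profiles and Examples

We use two general bounds. First, apply Lemma 2 with $N'$ in place of $N$, with $r$ uniform on $e_1,\dots,e_N$ and $\mu_x=(N'/N)\delta_{e_x}$. Rescaling the output gives
$$h(N)\lesssim(N/N')\,h(N')\qquad(N\ge N').\tag{13}$$

Second, let $X$ be uniform on $N$ symbols, with prior vector $\bar p$ and posterior vector $p_Y$. A histogram report has $\mathbb E\langle U,p_U-\bar p\rangle=1-1/N$. By Cauchy–Schwarz,
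$$\frac1{h(N)}\le4\sup_{Q\in\mathcal Q}\mathbb E|p_Y-\bar p|^2.\tag{14}$$
Output processing and public mixing do not increase this supremum. It therefore suffices to bound it on generating channels with arbitrary encoders.

**The table.** Under $\alpha$-differential privacy, the entries of $p_Y$ lie between $e^{-\alpha}/N$ and $e^\alpha/N$. So $|p_Y-\bar p|^2\le\min\{(e^\alpha-1)^2,e^\alpha\}/N$. For $b$ bits, $\mathbb E|p_Y|^2\le\mathbb E\max_xp_Y(x)\le2^b/N$.

For mutual information, $D(p\|\bar p)\gtrsim|p-\bar p|^2\log N$. Indeed, the ratio of $t\log(Nt)-t+1/N$ to $(t-1/N)^2$ decreases in $t$ and is of order $\log N$ at $t=1$. Together with (14) and $h\ge1$, these give the lower bounds.

For the upper bounds, randomized response gives $h(2)\lesssim\alpha^{-2}$ when $\alpha\le1$, and $h(N)\lesssim1$ when $N\le e^\alpha$. For bits, $h(2^b)=1$. Then apply (13). For mutual information, reveal the symbol with probability $\min\{1,I^*/\log N\}$.

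**Proof of Corollary 1.** Randomized response at level $\log N$, used with probability $1/h(N)$, gives an unbiased report with second moment $O(h(N))$. Conversely, a generator of $\mathcal D(h)$ with parameter $N'$ has
$$\mathbb E|p_Y-\bar p|^2\le\frac{\min\{1,N'/N\}}{h(N')}\lesssim\frac1{h(N)},$$
by monotonicity and (13). Now apply (14). ∎

**Formulas (3) and (4).** For $\beta\le k$, there is an unbiased $\beta$-differentially private channel on the unit ball of $\mathbb R^k$ with second moment $O(k/\min\{\beta,\beta^2\})$ [18]. Round a point of $C$ to a random rank-one tensor, and privatize its $s$ factors independently at level $\alpha/s$. This gives $\Gamma^2\lesssim(k/\alpha)^s$. Using the channel for $\alpha=k$ with probability $I^*/k$ gives the mutual-information bound.

For the lower bound, let $X$ be a tensor product of independent uniform vectors in $\{\pm k^{-1/2}\}^k$. The posterior density of $X$ is at most $e^\alpha$. Hölder's inequality with exponent $\alpha+2$ and Bonami's hypercontractive inequality give
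$$|\mathbb E[X\mid Z]|\le e\sup_{|v|=1}\|\langle v,X\rangle\|_{L_{\alpha+2}}\le e\,\big((\alpha+1)/k\big)^{s/2}.$$
An unbiased channel has $\mathbb E\langle\mathbb E[X\mid Z],Z\rangle=1$, which proves (4).

Now take $s=1$ and $\alpha=\log N$, and subsample with probability $1/h(N)$. The same two bounds, with $|\mathbb E[X\mid Z]|\le1$, give $\Gamma_{\mathcal D(h)}^2\asymp\min_Nh(N)\max\{1,d/\log N\}$. Corollary 1 then gives (3).

**Necessity of a logarithm.** Let $\mathcal Q_1$ be generated by one channel with input $(x_1,\dots,x_J)$, where $x_j$ takes $4^j$ values. It outputs $(j,x_j)$ with probability $2^{-j}$ and is otherwise silent. Let $\mathcal Q_2$ be generated by the channels that reveal a $4^i$-ary symbol with probability $2^{-i}$, for $i\ge1$. Then $h_2(N)\le2\sqrt N$, and (14) gives $h_1(N)\gtrsim\sqrt N$.

Identify $x_j$ with a signed basis vector in dimension $4^j/2$. Let $C$ be the convex hull of the vectors $X=(2^{-j/2}x_j)_{j\le J}$, and let $\Theta$ be the Euclidean unit ball. Reporting $2^{j/2}x_j$ in block $j$ shows $\Gamma_{\mathcal Q_1}^2\lesssim J$.

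For independent uniform $x_j$, put $\phi=(2^{j/2}x_j)_j$. Then $\mathbb E\langle\phi,X\rangle=J$, while every channel in $\mathcal Q_2$ has
$$\mathbb E|\mathbb E[\phi\mid Y]|^2\le\sup_i\,2^{-i}\sum_j2^j\min\{1,4^{i-j}\}\le3.$$
Cauchy–Schwarz gives $\Gamma_{\mathcal Q_2}^2\gtrsim J^2$. Since $J\asymp\log d$, we conclude that $\Gamma_{\mathcal Q_2}\gtrsim\sqrt{\log d}\;\Gamma_{\mathcal Q_1}$. ∎
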